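# Stable Dependence and Varying Biases Identify Correlated LLM Annotators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the accuracy of large language model (LLM) annotators can be learned without gold labels when their errors are dependent in an unknown way and every document feature may bias every rater. We assume that, within each class, the raters are linked by an unknown analytic copula with positive density and mild boundary regularity, and that this copula does not change with the features. We prove two identification theorems for binary labels, each valid for every such pair of copulas. First, suppose continuous features move the class probability, the sensitivities and the specificities in independent directions. Then four raters identify all of these functions up to label switching, and three do not. The solution is an explicit eigenvalue formula with a consistent plug-in estimator. Second, suppose the features move the class probability and each rater's decision threshold in independent directions, and that likelihood ratios are strictly monotone. Within this model, three raters identify the class probability up to a single increasing affine map, and two do not. An exclusion restriction would leave the same ambiguity. We extend the first theorem to three or more ordinal raters for generic copulas.

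## 1 Introduction

Researchers increasingly label documents by polling several LLMs. The models may agree because they are right, or because they make the same mistakes. Bouyamourn and Spirling [5] treat this as an identification problem. They argue that the analyst needs gold labels, raters that are reliable or conditionally independent, or a valid model of the items. Their third route requires a calibrated score and a *semantic exclusion restriction*: given the true label, the features used in the score must be unrelated to the votes.

Exclusion is hard to defend, because the LLMs read the text from which the features are extracted. It is also hard to check. As those authors point out, their diagnostic misses a feature that sways all raters together. So when some content makes the panel vote "left" more often, can we tell how much of the change is in the documents and how much is in the raters?

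Existing results answer this question by restricting either the dependence or the bias. Under the conditional independence of Dawid and Skene [7], three raters suffice [3]. This remains true when error rates vary with the item [15], and Egami and Shin [8] develop downstream inference under independence given the label and covariates. Other work specifies a probit or Ising form for the dependence [16, 4, 5], although a wrong form can bias the estimates and be hard to detect [2]. With unrestricted dependence and an excluded feature, a two-class mixture is identified up to two constants [12]. These can be fixed by irreducibility [19] or by independence of a pair of coordinates [13]. Kitamura and Laage [14] dispense with exclusion, but use continuous outcomes whose components shift additively with the covariates.

We give a further route for discrete votes. The dependence has an unknown form, and all features may bias all raters. What we require is that the dependence is *stable* across documents, while the biases *vary* across documents and are not identical across raters. A change in the share of positive documents moves the distribution of votes along a straight line. A change in bias moves it along a surface determined by the copula. We show that the two movements can be separated even though the surface is unknown.

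Theorem 1 covers features that act differently on positive and negative documents. Theorem 2 covers features that shift a rater's threshold in both classes at once. Both hold for every pair of regular copulas, with no exceptional set, and both use the smallest possible number of raters.

The geometry behind Theorem 1 is classical. The tangent space of a join of two manifolds is constant along each joining line (Terracini's lemma), and the ends of the line are its focal points [11, 1]. Related tangency conditions are used to prove uniqueness of decompositions over a known variety [6]. Here the manifolds are unknown, and the main work is to show that no pair of regular copulas is degenerate. Theorem 2 needs a different argument, which extrapolates rank statistics to mixing weights outside $[0,1]$. Appendix A contains the proofs for binary labels, and Appendix B treats ordinal labels.

## 2 Problem Setup: Dependent raters with feature-dependent biases

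We observe $I$ independent and identically distributed items. Each has an unobserved label $c\in\{0,1\}$, votes $\mathbf y\in\{0,1\}^K$, and features $x$. The features have a continuous positive density on an open set $\mathcal X\subseteq\mathbb R^d$. They might be embedding coordinates or topic scores.

Write $e(x)=P(c=1\mid x)$. Let $P_q(x)\in\mathbb R^{2^K}$ be the distribution of the votes given $c=q$ and $x$. The data identify only

$$p(x)=(1-e(x))\,P_0(x)+e(x)\,P_1(x).$$

Let $t_{qj}(x)=P(y_j=1\mid c=q,x)$. Then $t_{1j}(x)$ is the sensitivity of rater $j$, and $1-t_{0j}(x)$ is its specificity. Throughout, "smooth" means infinitely differentiable.

### 2.1 Assumptions on the dependence

**Assumption 1 (Stable dependence).** *There are copulas $C_0,C_1$, not depending on $x$, such that given $c=q$ and $x$ the votes are distributed as*

$$y_j=\mathbb I\{U_j\le t_{qj}(x)\},\qquad U\sim C_q .$$

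We write $F_q(t)$ for the distribution of votes produced by $C_q$ at thresholds $t$, so that $P_q(x)=F_q(t_q(x))$.

Conditional independence given $(c,x)$ is the case of the product copula. The correlated Dawid–Skene model of [5] is the case of a common Gaussian copula with constant thresholds. Semantic exclusion also implies Assumption 1, by Sklar's theorem.

**Assumption 2 (Regular copulas).** *For $C=C_0$ and $C=C_1$:*

*(a) every margin $C_S$, $S\subseteq\{1,\dots,K\}$, is real-analytic with positive density on $(0,1)^S$;*

*(b) each $\partial_jC$ exists and is continuous on $\{u\in[0,1]^K:0<u_j<1\}$.*

Part (b) is the condition of Segers [20]. Nonsingular Gaussian and Student $t$ copulas are regular, as are finite mixtures of regular copulas. So are Bernstein copulas, which approximate any copula uniformly [18]. The dependence may therefore be arbitrarily strong, involve interactions of every order, and differ between classes.

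### 2.2 Assumptions on the response to features

We study two ways in which content can affect a rater. In the first, sensitivity and specificity respond separately.

**Assumption 3 (Class-specific responses).** *The map $\theta=(e,t_0,t_1):\mathcal X\to(0,1)^{2K+1}$ is smooth, and its Jacobian has rank $2K+1$ almost everywhere.*

In the second, content makes a rater more or less willing to vote 1, and moves it along a fixed ROC curve.

**Assumption 4 (Threshold responses).**

*(a) $t_{qj}(x)=G_{q,j}(\tau_j(x))$, where each $G_{q,j}$ is a real-analytic distribution function on $\mathbb R$ with positive density. The likelihood ratios $L_j=G_{1,j}'/G_{0,j}'$ are strictly decreasing. The functions $e:\mathcal X\to(0,1)$ and $\tau:\mathcal X\to\mathbb R^K$ are smooth.*

*(b) The Jacobian of $(e,\tau)$ has rank $K+1$ almost everywhere.*

Under Assumption 4, write $G_q$ for the joint distribution function with copula $C_q$ and margins $G_{q,j}$.

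The analyst knows none of these functions. The rank conditions require $d\ge 2K+1$ and $d\ge K+1$ respectively. Given enough features, they are typical: by Fubini's theorem, adding almost any linear function of $x$ on the probit scale produces full rank almost everywhere.

Shared bias is allowed. For example, we may have $\tau_j=h+\epsilon h_j$, with a large common response $h$ and small individual responses $\epsilon h_j$. Exactly identical responses are ruled out.

## 3 Identification

### 3.1 Class-specific responses

**Theorem 1 (Four raters).** *Let $K\ge4$, and suppose Assumptions 1, 2 and 3 hold. Consider any other model that satisfies Assumption 1 and generates the same $p$ almost everywhere. Then, for almost every $x$, it has the same $e(x)$, $P_0(x)$ and $P_1(x)$, up to exchanging the two labels at that $x$.*

The competing model may have arbitrary copulas and arbitrary functions $e,t_0,t_1$. The labels are fixed by any orientation that both models obey, such as $\sum_jt_{1j}(x)>\sum_jt_{0j}(x)$. The prevalence, the accuracies, and the classification probabilities

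$$P(c=1\mid\mathbf y,x)=\frac{e(x)\,P_1(x)[\mathbf y]}{p(x)[\mathbf y]}$$

are then identified. In particular, the three routes of [5] are not the only ones.

The proof is constructive. Define the following objects from $p$ alone.

- $W(x)$ is the span of $p(x)$ and its first partial derivatives. The matrix $\Pi(x)$ projects orthogonally onto $W(x)^\perp$.
- $N(x)=\{v\in W(x):(\partial_i\Pi)(x)\,v=0\text{ for all }i\}$. The matrix $\Gamma(x)$ projects orthogonally onto $N(x)^\perp$.
- For $v\in N(x)$, the matrix $B(v)$ has columns $-(\partial_i\Gamma)(x)\,v$, for $i=1,\dots,d$.

A superscript $+$ on a matrix denotes its pseudoinverse.

**Proposition 1 (Eigenvalue formula).** *Suppose $p$ is smooth, $\dim W=2K+2$ and $\dim N=2$ on an open set. Take any model that satisfies Assumption 1 and generates $p$ almost everywhere. At almost every point of the set, $0<e<1$ and $P_0,P_1$ form a basis of $N$. For $v=\nu_0P_0+\nu_1P_1$, the matrix $B(v)B(p)^+$ is diagonalizable. Its eigenvalues are $\nu_0/(1-e)$ and $\nu_1/e$, each $K$ times, and the rest are zero.*

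Choose a unit vector $v\in N$ whose entries sum to zero. It is proportional to $P_1-P_0$, and its sign determines which class is called positive. Let $\lambda_+$ and $\lambda_-$ be the largest and smallest eigenvalues of $B(v)B(p)^+$. Proposition 1 gives

$$e=\frac{\lambda_-}{\lambda_--\lambda_+},\qquad P_0=p-\frac{v}{\lambda_+},\qquad P_1=p-\frac{v}{\lambda_-}.\tag{1}$$

To see why this works, consider a change in features that affects only the votes on positive documents. It moves $P_1-P_0$ by some amount, and moves $p$ by $e$ times that amount. The ratio reveals $e$. The eigenvalue calculation finds these changes without our knowing them in advance, as in matrix-pencil methods for tensor decomposition [17].

### 3.2 Threshold responses

Under Assumption 4, the same thresholds drive both classes. No change in features affects one class alone, and (1) is unavailable. Bias can nevertheless be separated from truth.

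**Theorem 2 (Three raters).** *Let $K\ge3$, and suppose Assumptions 1, 2 and 4 hold. Suppose a second model, marked by tildes, satisfies Assumptions 1, 2 and 4(a) and generates the same $p$. Then there are constants $\ell_0<\ell_1$ and increasing bijections $\psi_j:\mathbb R\to\mathbb R$ such that*

$$\tilde e(x)=\frac{e(x)-\ell_0}{\ell_1-\ell_0},\qquad \tilde\tau_j(x)=\psi_j(\tau_j(x)),\qquad \tilde G_q\circ\psi=(1-\ell_q)G_0+\ell_qG_1,$$

*where $\psi=(\psi_1,\dots,\psi_K)$. If, for some $j$, both $L_j$ and $\tilde L_j$ have range $(0,\infty)$, then $\ell_0=0$ and $\ell_1=1$.*

The maps $\psi_j$ only relabel the latent scales. The constants cannot be removed in general, since any $0\le\ell_0<\inf e$ and $\sup e<\ell_1\le1$ give an equivalent model of the same kind. They are the two constants that remain under exclusion [12].

The sign of every difference $e(x)-e(x')$ is therefore identified, as is the ratio of two such differences. An analyst can determine which of two groups of documents, defined by their features, has more true positives, even if all raters are biased in the opposite direction. The final condition in the theorem is a form of irreducibility [19]. It holds for the probit margins of [5].

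### 3.3 The number of raters cannot be reduced

**Proposition 2 (Sharpness).** *Suppose Assumptions 1 and 2 hold.*

*(i) If $K=3$ and Assumption 3 holds, then near almost every $x$ there is another model satisfying these assumptions with the same $p$ and a different $e$. The difference is not a label exchange.*

*(ii) If $K=2$ and Assumption 4 holds, then near almost every $x$ there is another model satisfying these assumptions with the same $p$, in which $\tilde e$ is not a function of $e$.*

## 4 Estimation

Formula (1) gives an estimator at a point $x_0$.

1. Fit $\hat p$ by local polynomial regression of the vote-pattern indicators on $x$.
2. Form $\hat\Pi$ from the leading $2K+2$ left singular vectors of $[\hat p,D\hat p]$.
3. Form $\hat N$ and $\hat\Gamma$ from the eigenvectors for the two smallest eigenvalues of $\hat\Pi+\sum_i(\partial_i\hat\Pi)^2$.
4. Apply (1), truncating the pseudoinverse at rank $2K$ and using the real parts of the eigenvalues.

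**Corollary 1 (Rate of convergence).** *Under the conditions of Theorem 1, fix an integer $s\ge4$, and use degree $s-1$ and bandwidth $I^{-1/(2s+d)}$. For almost every $x_0$, and up to label switching, the estimates of $e(x_0)$, $P_0(x_0)$ and $P_1(x_0)$ have error $O_p\big(I^{-(s-3)/(2s+d)}\big)$.*

The result is pointwise, and the constants depend on the model and on $x_0$. The estimator uses third derivatives, so it may need large samples, particularly when the raters respond almost identically.

## 5 Conclusion

Content-dependent bias is usually treated as an obstacle to learning the accuracy of LLM annotators. When the dependence between raters is stable and regular, and the biases vary enough, it is a source of identification. Four binary raters then suffice under class-specific responses. Three suffice, up to two constants, under threshold responses.

Stable dependence is a substantive assumption about the label of interest. If it holds for some other concept that the LLMs all track, the method recovers that concept. Theorem 2 uses analytic continuation, and we provide no estimator for it. We have not studied finite-sample performance, or responses whose rank lies between the two cases treated here.

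## A Proofs

We repeatedly use the fact that a nonzero real-analytic function on a connected open set vanishes only on a null set. Write $e_1=e$, $e_0=1-e$, $n=2K+2$, and

$$\Psi(\theta)=\sum_qe_qF_q(t_q).$$

The parameter $\theta$ ranges over a compact convex set $\Theta$ of dimension $n-1$.

### A.1 Proof of Proposition 1

Every copula is Lipschitz, so $F_q$ and $\Psi$ are Lipschitz. We use three facts [9, Chapter 3].

- A locally Lipschitz map is differentiable almost everywhere.
- Its derivative is zero almost everywhere on its zero set.
- A Lipschitz map on $\mathbb R^{n-1}$ sends null sets, and the set where its rank is below $n-1$, to sets of zero $(n-1)$-dimensional measure.

The entries of $p$ sum to one and those of its derivatives sum to zero, so $Dp$ has constant rank $n-1$. It suffices to work locally. There, $p$ is a submersion onto an embedded manifold $M=\{\rho=0\}$, with $\rho$ smooth and tangent space $TM=\ker D\rho$.

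Since $W=\operatorname{span}(p)+T_pM$, the projector $\Pi$ is a smooth function on $M$. Hence $N$ and $\Gamma$ are also functions on $M$. They are smooth because $N$ has constant dimension. Extend $\Pi$ and $\Gamma$ smoothly to a neighborhood of $M$.

Let $E=\Psi^{-1}(M)$. Since $\rho\circ\Psi=0$ on $E$, the range of $D\Psi$ lies in $TM$ almost everywhere on $E$. Let $E_1$ consist of the points of $E$, interior to $\Theta$, at which each $F_q$ is differentiable and this range equals $TM$. Then $\Psi(E\setminus E_1)$ is null in $M$.

On $E_1$, the space $W$ is spanned by the vectors $F_q$ and the columns of the matrices $DF_q$. There are $n$ of these, so they are independent. In particular, $\Pi(\Psi)F_q=0$ on $E_1$. Differentiate this identity in a direction $\xi$, whose $t_q$-component is $\xi_q$, and put $w=D\Psi\,\xi$. Almost everywhere on $E_1$,

$$(D_w\Pi)F_q=-\Pi\,DF_q\,\xi_q=0 .$$

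As $w$ ranges over $TM$, this shows that $F_q\in N$. The $F_q$ therefore form a basis of $N$.

Next differentiate $\Gamma(\Psi)F_q=0$. Almost everywhere on $E_1$, for $v=\sum_q\nu_qF_q$,

$$-(D_w\Gamma)\,v=\sum_q\nu_q\,\Gamma DF_q\,\xi_q.\tag{2}$$

The ranges $T_q$ of the matrices $\Gamma DF_q$ are independent subspaces of dimension $K$. Taking $\nu_q=e_q$ in (2) shows that $B(p)$ has range $\bigoplus_qT_q$. If $B(p)\eta=z\in T_q$, then (2) and independence give $B(v)\eta=(\nu_q/e_q)z$. Thus $B(v)B(p)^+$ acts as $\nu_q/e_q$ on $T_q$. It vanishes on the orthogonal complement of $\bigoplus_qT_q$.

The discarded parameters have a null image in $M$, and the preimage of this image under the submersion $p$ is null. So $\theta(x)$ is a retained parameter for almost every $x$. □

### A.2 Regular copulas are nondegenerate

Call an interior parameter $\theta$ *nondegenerate* if the following hold.

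- **(N1)** The vectors $F_q(t_q)$ and the columns of the matrices $DF_q(t_q)$ are jointly independent. Write $W_\theta$ for their span.
- **(N2)** For each $q$, if $D^2F_q(t_q)(u,w)\in W_\theta$ for all $w$, then $u=0$.

Nondegeneracy is an open condition and is unchanged by linear changes of coordinates. In this subsection we use the moment coordinates $F(a)=(C_S(a_S))_S$, with $C_\emptyset=1$ and $C_{\{j\}}=a_j$.

For a bivariate copula $C$, put $H(a)=(1,a_1,a_2,C(a))$. The linear functionals that annihilate $H,\partial_1H,\partial_2H$ are the multiples of

$$n_a(v)=v_{12}-v_1\,\partial_1C-v_2\,\partial_2C-v_\emptyset\,(C-a_1\partial_1C-a_2\partial_2C).$$

**Lemma 1 (Two raters).** *Let $C$ be a regular bivariate copula.*

*(i) Its Hessian is nonsingular almost everywhere.*

*(ii) For each $v\ne0$, we have $n_a(v)\ne0$ for almost every $a$. Hence the $n_a$, for $a$ in any non-null set, span the dual of $\mathbb R^4$.*

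*Proof.* (i) Otherwise the Hessian is singular everywhere. The gradients of $\partial_1C$ and $\partial_2C$ are then parallel, and both are nonzero because $\partial_1\partial_2C>0$.

For fixed $a_1$, the function $\partial_1C$ increases strictly from 0 to 1 in $a_2$. So, for $s\in(0,1)$, the level set $\{\partial_1C=s\}$ is a smooth graph over all $a_1\in(0,1)$. The function $\partial_2C$ is constant on it. The corresponding level set of $\partial_2C$ is likewise a graph over all $a_2\in(0,1)$, on which $\partial_1C$ is constant. The two curves therefore coincide.

Locally $\partial_2C=h(\partial_1C)$ for a smooth $h$, so $\partial_1\partial_2C=h'(s)\,\partial_1^2C$ on the curve. Its slope $-\partial_1^2C/\partial_1\partial_2C=-1/h'(s)$ is thus locally constant. A straight line that is a graph over both full axes is a diagonal of the square. But different values of $s$ give disjoint curves, a contradiction.

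(ii) The gradient of $a\mapsto n_a(v)$ is the Hessian of $C$ applied to $v_\emptyset a-(v_1,v_2)$. If $n_a(v)\equiv0$, part (i) gives $v_\emptyset=v_1=v_2=0$, and then $v_{12}=0$. □

The next lemma is a standard argument with divisors.

**Lemma 2 (Reciprocals).** *Let $\mathcal F$ and $\mathcal G$ be finite-dimensional complex subspaces of a field containing $\mathbb C$. Up to scalar multiples, only finitely many nonzero $f\in\mathcal F$ satisfy $1/f\in\mathcal G$.*

*Proof.* The two spaces generate the function field of a normal projective variety. There are fixed divisors $E_{\mathcal F}$ and $E_{\mathcal G}$ that bound the poles of their elements. Each such $f$ satisfies $-E_{\mathcal F}\le\operatorname{div}f\le E_{\mathcal G}$, which leaves finitely many divisors. Functions with the same divisor are proportional. □

**Lemma 3 (Three raters).** *Let $C,C'$ be regular trivariate copulas with moment maps $F,F'$. For almost every $(a,b)$, the eight vectors $F(a)$, $\partial_jF(a)$, $F'(b)$, $\partial_jF'(b)$, $j=1,2,3$, are independent.*

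*Proof.* Suppose instead that their determinant vanishes identically. Split the coordinates as $F=(H,Z)$, where

$$H=(1,a_1,a_2,C_{12}),\qquad Z=(a_3,C_{13},C_{23},C_{123}).$$

Use primes for the corresponding objects of $C'$. From now on, $a$ and $b$ denote the first two coordinates, and $\partial_0$ denotes the identity operator.

For each $a$, choose a limit point $Q(a)$ of $\partial_3Z$ as $a_3\to0$. For each $b$, choose a limit point $Q'(b)$ of $\partial_3Z'$ as $b_3\to1$. These exist and lie in $\{1\}\times[0,1]^3$.

**Step 1: a boundary identity.** By Assumption 2(b), the eight vectors converge along suitable sequences to

$$(\partial_iH,0),\qquad(0,Q(a)),\qquad(\partial_iH',\partial_iH'),\qquad(0,Q'(b)),\qquad i=0,1,2.$$

Some nonzero functional $(\lambda,\mu)$ annihilates these limits. It satisfies $\lambda=\kappa n_a$ and $\lambda+\mu=\kappa'n'_b$, with $(\kappa,\kappa')\neq0$. Put $s(a)=n_a(Q(a))$ and $s'(b)=n'_b(Q'(b))$. The equations $\mu(Q(a))=\mu(Q'(b))=0$ have a nonzero solution $(\kappa,\kappa')$, so

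$$s(a)\,s'(b)=n_a(Q'(b))\;n'_b(Q(a))\qquad\text{for all }a,b.\tag{3}$$

**Step 2: $s$ and $s'$ are nonzero almost everywhere.** Suppose $s=0$ on a non-null set. By Lemma 1, it contains points $a^1,\dots,a^4$ for which the $n_{a^i}$ form a basis. By the same lemma, there is a $b$ with $n'_b(Q(a^i))\ne0$ for all four points. Then (3) gives $Q'(b)=0$, which is impossible. The argument for $s'$ is symmetric.

**Step 3: $Q$ is constant on a non-null set.** For $a$ with $s(a)\ne0$, put $f_a(b)=n'_b(Q(a))$. These analytic functions lie in a space of dimension four. By (3), for almost every $b$,

$$\frac1{f_a(b)}=\frac{n_a(Q'(b))}{s(a)\,s'(b)} .$$

Any five of the functionals $n_a/s(a)$ are dependent. So any five of the $1/f_a$ are dependent in the fraction field of the complex-valued analytic functions on the square.

By Lemma 2, the $f_a$ fall into finitely many proportionality classes. The map from $v$ to the function $b\mapsto n'_b(v)$ is injective, and $Q(a)$ has first coordinate 1. Hence $Q$ takes finitely many values outside a null set. It therefore equals a constant $Q_*$ on a non-null set $A$.

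**Step 4: a contradiction.** Fix $b_3=1/2$. Up to a factor of two and increasing analytic changes of $b_1$ and $b_2$, the map $Z'$ is the moment map of the copula of $(U_1,U_2)$ given $U_3\le1/2$, where $U\sim C'$. This copula is regular. By Lemma 1(ii), for almost every $b$, the vectors $Q_*,Z',\partial_1Z',\partial_2Z'$ form a basis.

Since $\partial_3C'_{13}$ increases strictly in $b_1$, we can choose such a $b$ with $\partial_3Z'\ne Q_*$. Write

$$\partial_3Z'=\omega Q_*+\sum_{i=0}^2\omega_i\,\partial_iZ'.$$

Both $\partial_3Z'$ and $Q_*$ have first coordinate 1, so some $\omega_i$ is nonzero. Hence $v=\sum_i\omega_i\partial_iH'$ is nonzero.

For $a\in A$, let $a_3\to0$ while holding $(b,b_3)$ fixed. We obtain a nonzero functional $(\kappa n_a,\mu)$ with

$$\mu(Q_*)=\mu(\partial_3Z')=0,\qquad\mu(\partial_iZ')=-\kappa\,n_a(\partial_iH'),\quad i=0,1,2.$$

If $\kappa=0$, then $\mu$ vanishes on a basis, which is impossible. Applying $\mu$ to the expansion of $\partial_3Z'$ therefore gives $n_a(v)=0$ for every $a\in A$. This contradicts Lemma 1(ii). □

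**Lemma 4 (Four or more raters).** *If $K\ge4$ and $C_0,C_1$ are regular, then almost every $\theta$ is nondegenerate.*

*Proof.* Write $F(a)$ for the moment map of one class and $F'(b)$ for that of the other. Almost every $(a,b)$ has three properties.

1. The conclusion of Lemma 3 holds for every triple of raters.
2. Every bivariate margin of $C$ has a nonsingular Hessian at $a$.
3. For each $k$, $\partial_kF'(b)$ is outside the span of $\partial_kF(a)$ and $\partial_j\partial_kF(a)$, $j=1,\dots,K$.

The first two follow from Lemmas 3 and 1. For the third, all the vectors are supported on the $2^{K-1}$ coordinates $S\ni k$. Since $K+1<2^{K-1}$, for fixed $a$ there is a nonzero functional $\lambda$ on these coordinates that annihilates the span. Take $S$ maximal with $\lambda_S\ne0$. Differentiating $\lambda(\partial_kF'(b))$ once in each coordinate of $S\setminus\{k\}$ gives $\lambda_S$ times a positive density. So this analytic function is nonzero for almost every $b$, and Fubini's theorem gives property 3.

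Restricting a linear relation to the coordinates of each triple shows that property 1 implies (N1). It also implies (N1) for the panel without any one rater.

For (N2), suppose that $V_k=\sum_ju_j\partial_j\partial_kF(a)$ lies in $W_\theta$ for every $k$. The coordinates $S\not\ni k$ of $V_k$ are zero. Therefore

$$\begin{aligned}V_k&=\beta\,\partial_kF(a)+\beta'\,\partial_kF'(b)&&\text{[By (N1) without rater }k\text{]}\\&=\beta\,\partial_kF(a)&&\text{[By property 3]}\\&=0.&&\text{[Coordinate }\{k\}\text{ gives }\beta=0\text{]}\end{aligned}$$

The coordinates $\{j,k\}$ of $V_j$ and $V_k$ now say that the Hessian of $C_{jk}$ annihilates $(u_j,u_k)$. Property 2 gives $u=0$. The same argument applies to the other class. □

### A.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Consider the points $x$ at which $D\theta$ is onto and $\theta(x)$ is nondegenerate. They form an open set. It has full measure by Assumption 3 and Lemma 4, because submersions pull null sets back to null sets.

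On this set $W=W_\theta$, which has dimension $n$. Write $v\in W$ as $\sum_q(\nu_qF_q+DF_q\,u_q)$. Differentiate $\Pi v=0$ with the coefficients held fixed:

$$(\partial_i\Pi)\,v=-\sum_q\Pi\,D^2F_q(u_q,\partial_it_q).$$

Since $D\theta$ is onto, (N2) shows that this vanishes for all $i$ exactly when every $u_q$ is zero. Thus $\dim N=2$.

Proposition 1 now applies to both models. For almost every $x$, both satisfy (1) for one of the two signs of $v$. □

*Proof of Corollary 1.* Take $x_0$ in the same open set, at which the conclusion of Proposition 1 holds. Local polynomial regression estimates the derivatives of $p$ of order at most three at the stated rate [21].

Near $x_0$, the matrix $[p,Dp]$ has rank $n$, and $\Pi+\sum_i(\partial_i\Pi)^2$ has kernel $N$. The matrix $B(p)$ has rank $2K$ at $x_0$. Each truncation in the estimator therefore occurs at a spectral gap. It follows that $v$ (up to sign) and $B(v)B(p)^+$ are smooth functions of the derivatives of order at most three, near their true values.

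The true matrix is diagonalizable. By the Bauer–Fike theorem and continuity of eigenvalues, $\lambda_\pm$ are estimated at the same rate. Since $\lambda_-<0<\lambda_+$, formula (1) preserves that rate. □

### A.4 Proof of Theorem 2

Put $\Delta=G_1-G_0$, and define $G_e=G_0+e\Delta$ for every real $e$. Subscripts for raters denote margins. For $e\in[0,1]$, let $C_e$ be the copula of $G_e$. Its margins are analytic in $(e,u)$ on the interior. Because $L_j$ is strictly decreasing, $\Delta_j$ is positive, and it rises and then falls.

Let $\nu$ be the distribution function of a finite signed measure on $\mathbb R^2$, with margins $\nu_1,\nu_2$. Let $\sigma[\nu]$ be the image of $d\nu$ under the map

$$z\mapsto\big(\nu_1(z_1),\,\nu_2(z_2),\,\nu(z)\big).$$

It is a signed measure with compact support. For a continuous probability distribution it depends only on the copula, and its last margin is the Kendall distribution [10]. For a signed measure, the concern is that positive and negative mass may cancel.

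**Lemma 5 (No cancellation).** *Fix two raters, labelled 1 and 2, and let $\nu=\Delta_{12}+\epsilon G_{0,12}$. For all sufficiently small $\epsilon\ge0$, the measure $\sigma[\nu]$ is nonzero, and the largest first coordinate in its support is $\max\nu_1$.*

*Proof.* We have $\nu_j'=G'_{0,j}(L_j-1+\epsilon)$. For small $\epsilon$, the function $\nu_j$ rises from 0 to a maximum $M_j$ and then falls to $\epsilon$. Each $s_j\in(\epsilon,M_j)$ has exactly two preimages $z_j^-<z_j^+$, which are analytic in $s_j$.

Over the rectangle $(\epsilon,M_1)\times(\epsilon,M_2)$, the measure $\sigma[\nu]$ is a sum of four measures. They are carried by the graphs of the analytic functions

$$h_{\pm\pm}(s)=\nu\big(z_1^\pm(s_1),z_2^\pm(s_2)\big).$$

Each has a density in $s$ that is nonzero almost everywhere, because $\partial_1\partial_2\nu$ is analytic and not identically zero.

First let $\epsilon=0$. As $s_1\to0$, we have $h_{++}\to s_2$, while $h_{-+}$ and $h_{--}$ tend to 0. As $s_2\to0$, we have $h_{++}\to s_1$, while $h_{+-}\to0$. So $h_{++}$ is not identical to any of the other three functions, and at some point it differs from all of them.

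By continuity, it still differs from them at that point for small $\epsilon$. By analyticity, it then differs from them almost everywhere. The mass on its graph is therefore not cancelled, and the projection of the support contains the rectangle. □

For a multi-index $\kappa=(\kappa_1,\kappa_2,\kappa_3)$, the corresponding moment of $\sigma[G_{e,12}]$ is

$$m_\kappa(e)=\int G_{e,1}^{\kappa_1}\,G_{e,2}^{\kappa_2}\,G_{e,12}^{\kappa_3}\;dG_{e,12}.$$

This is a polynomial in $e$ of degree at most $|\kappa|+1$.

**Lemma 6 (Coprime degrees).** *Two of the polynomials $m_\kappa$ attain this degree bound and have coprime degrees.*

*Proof.* The coefficient of $e^{|\kappa|+1}$ is the $\kappa$-th moment of $\sigma[\Delta_{12}]$. By Lemma 5, it is nonzero for some $\kappa$. Put $r=|\kappa|+1$.

The image of $\Delta_1^{\kappa_1}\Delta_2^{\kappa_2}\Delta_{12}^{\kappa_3}\,d\Delta_{12}$ under $\Delta_1$ is a nonzero measure $\zeta$ on $(0,1]$. Polynomials in $s^r$ are dense in $C[0,1]$, so $\int s^{1+lr}\,d\zeta(s)\ne0$ for some $l\ge0$. Increasing $\kappa_1$ by $1+lr$ gives a polynomial that attains its degree bound $(l+1)r+1$, which is coprime to $r$. □

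*Proof of Theorem 2.*

**Step 1: $\tilde e$ is locally a function of $e$.** Write $p_j=E[y_j\mid x]$ and $p_{jk}=E[y_jy_k\mid x]$. Then

$$p_j=G_{e,j}(\tau_j),\qquad p_{jk}=C_{e,jk}(p_j,p_k).$$

By Lemma 6, applied to the pair $(j,k)$, the copula $C_{e,jk}$ varies with $e$. So $\partial_eC_{e,jk}\ne0$ almost everywhere. The map $(e,\tau)\mapsto(e,p_1,\dots,p_K)$ is a diffeomorphism. By Assumption 4(b), on an open subset of $\mathcal X$ of full measure,

$$\operatorname{span}(dp_j,dp_k,dp_{jk})=\operatorname{span}(de,d\tau_j,d\tau_k)$$

for all pairs, and $de,d\tau_1,\dots,d\tau_K$ are independent.

The left side has dimension three and lies in $\operatorname{span}(d\tilde e,d\tilde\tau_j,d\tilde\tau_k)$. It therefore contains $d\tilde e$. Intersecting over the pairs 12, 13 and 23 shows that $d\tilde e$ is a multiple of $de$.

Locally, then, $\tilde e=\varphi(e)$. It follows that $C_e(u)=\tilde C_{\varphi(e)}(u)$ on an open set of $(e,u)$. By analyticity in $u$,

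$$C_e=\tilde C_{\varphi(e)}\qquad\text{for all }e\text{ in an interval.}\tag{4}$$

**Step 2: $\varphi$ is affine.** Let $f,g$ be the polynomials of Lemma 6. Let $\tilde f,\tilde g$ be the polynomials with the same multi-indices in the second model. By (4), $f=\tilde f\circ\varphi$ and $g=\tilde g\circ\varphi$ on the interval.

The degree of the field extension $\mathbb R(e)/\mathbb R(f,g)$ divides both $\deg f$ and $\deg g$, so it is one. Hence $e=\Lambda(f(e),g(e))$ for a rational function $\Lambda$. Put $\chi=\Lambda(\tilde f,\tilde g)$. Then $e=\chi(\varphi(e))$ at all but finitely many points of the interval, and so $f\circ\chi=\tilde f$ as rational functions.

Since $\tilde f$ has no finite poles, $\chi$ is a polynomial. It is nonconstant, and $\deg\tilde f\le\deg f$, so it is affine. Thus $\varphi=\chi^{-1}$. The function $\chi$ depends only on the $G_q$ and $\tilde G_q$, so the same $\varphi$ serves in every neighborhood.

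**Step 3: extrapolation.** By (4), the moments of $\sigma[G_{e,jk}]$ and $\sigma[\tilde G_{\varphi(e),jk}]$ agree on an interval. They are polynomials in $e$, so the two measures agree for every real $e$.

Apply Lemma 5 with $\epsilon=1/e$ and rescale by $e$. For large $e$, the largest first coordinate in the common support is $\max_zG_{e,j}(z)$, which tends to infinity. If $\varphi$ were decreasing, we would have $\tilde G_{\varphi(e),j}\le1$ for large $e$, a contradiction. So $\varphi$ is increasing, and Lemma 5 applies to the second model too. For every $j$ and all large $e$,

$$\max_zG_{e,j}(z)=\max_z\tilde G_{\varphi(e),j}(z).\tag{5}$$

**Step 4: the thresholds agree.** Fix $e_*$ in the interval of (4). Define an increasing analytic bijection $\psi_j$ by $\tilde G_{\varphi(e_*),j}\circ\psi_j=G_{e_*,j}$.

The common value in (5) is convex in $e$. Take a large $e$ at which it is differentiable, and let $z,\tilde z$ be the two maximizers. The affine functions $e\mapsto G_{e,j}(z)$ and $e\mapsto\tilde G_{\varphi(e),j}(\tilde z)$ are both tangent to it there, so they coincide. Evaluating at $e_*$ gives $\tilde z=\psi_j(z)$. Comparing slopes gives

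$$\Delta_j(z)=\varphi'\,\tilde\Delta_j(\psi_j(z)).$$

The maximizer solves $L_j(z)=1-1/e$. These points are distinct and accumulate at the solution of $L_j(z)=1$. By analyticity, the last identity holds for all $z$. Therefore $\tilde G_{\varphi(e),j}\circ\psi_j=G_{e,j}$ for every $e$, and $\psi_j$ does not depend on the neighborhood.

Together with (4), this gives $\tilde G_{\varphi(e)}\circ\psi=G_e$ on an interval, and hence for all $e$ by linearity. Put $\ell_q=\varphi^{-1}(q)$. Matching $p_j$ in the two models gives $\tilde\tau_j=\psi_j(\tau_j)$. The stated identities hold on a dense set of $x$, and hence everywhere by continuity.

Finally,

$$\tilde L_j\circ\psi_j=\frac{1-\ell_1+\ell_1L_j}{1-\ell_0+\ell_0L_j}.$$

If $L_j$ has range $(0,\infty)$, positivity of the densities forces $\ell_0,\ell_1\in[0,1]$. The ratio then has range $(0,\infty)$ only if $\ell_0=0$ and $\ell_1=1$. □

### A.5 Proof of Proposition 2

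In both cases, the map from parameters to vote distributions is a local diffeomorphism at almost every parameter. For (i) this is Lemma 3. For (ii) it follows from $\partial_eC_{e,12}\ne0$, as in Step 1 above.

Replace $C_1$ by $(1-\eta)C_1+\eta C^*$, where $C^*$ is regular with moment map $F^*$. For small $\eta\ge0$, the implicit function theorem gives new smooth parameter functions that generate the same $p$ near the chosen $x$. They satisfy the same assumptions. A dot denotes the derivative at $\eta=0$.

(i) We have

$$\dot e\,(F_1-F_0)+e\,DF_1\,\dot t_1+(1-e)\,DF_0\,\dot t_0=-e\,\big(F^*(t_1)-F_1(t_1)\big).$$

If $\dot e=0$ for every $C^*$, the right side always lies in the six-dimensional span of the columns of $DF_0$ and $DF_1$. Take

$$C^*(u)=u_1u_2u_3\Big(1+\sum_{|S|\ge2}\omega_S\prod_{j\in S}(1-u_j)\Big)$$

with small $\omega_S$. Differences of the resulting vectors $F^*(t_1)$ span the four coordinates with $|S|\ge2$. With the columns of $DF_1$ they span seven dimensions, a contradiction. So some perturbation changes $e$. It is not a label exchange for small $\eta$, because $P_0\ne P_1$.

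(ii) Here $\dot e=-e\,(C^*-C_1)(t_1)/\partial_eC_{e,12}$. If the perturbed class probability were always a function of $e$, then $\dot e$ would be too. Take

$$C^*(u)=u_1u_2\big(1+\omega u_1^l(1-u_1)(1-u_2)\big),\qquad l=0,1,$$

with small $\omega\ne0$, and subtract the value of $\dot e$ at $\omega=0$. The two differences have ratio $G_{1,1}(\tau_1)$. By Assumption 4(b), this is not a function of $e$. □

## B Ordinal data

Let labels and votes take $J\ge3$ values. In class $q$, rater $j$ reports the cell containing $U_j$, where $U\sim C_q$ and $[0,1]$ is divided at $J-1$ ordered cut-points that depend on $(q,j,x)$. This is the ordinal form of Assumption 1.

Each class has $m=K(J-1)$ cut-points. The parameter $\theta$ consists of the class probabilities and all the cut-points, and has dimension $n-1$, where now $n=J(m+1)$. The ordinal form of Assumption 3 is that $\theta(x)$ is smooth, interior, and of rank $n-1$ almost everywhere.

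**Theorem 3 (Ordinal raters).** *Let $J\ge3$ and $K\ge3$, and suppose the ordinal forms of Assumptions 1 and 3 hold. Among all models satisfying the ordinal form of Assumption 1, the class probabilities and the $P_q$ are identified at almost every $x$, up to a permutation of the labels, in each of these cases:*

*(i) the copulas are Gaussian, with common or class-specific correlation matrices outside a null set;*

*(ii) the copulas are $(1-\eta)\prod_ju_j+\eta\,C_q^*(u)$, for any fixed regular $C_q^*$ and all but finitely many $\eta\in[0,1]$.*

*With two raters, identification in this class fails.*

*Proof.* The proofs of Proposition 1 and Theorem 1 apply with $J$ classes and $\dim T_q=m$, provided that almost every $\theta$ is nondegenerate. They show that the $P_q$ form a basis of $N$, and that $B(\sum_q\nu_qP_q)B(p)^+$ has rank $m\cdot\#\{q:\nu_q\ne0\}$. The $P_q$ are thus the vectors in $N$ that sum to one and give rank $m$. The class probabilities are the coordinates of $p$ in this basis.

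It remains to check nondegeneracy. Let $V$ be the matrix of the vectors in (N1), and let $w_1,\dots,w_m$ be a basis of $\mathbb R^m$. Nondegeneracy says that the linear system

$$D^2F_q(u_q,w_k)=Vz_{qk}\qquad\text{for all }q,k$$

has only the zero solution in $(u_q,z_{qk})$. Its Gram determinant is analytic in $\theta$ and the correlation matrices, and polynomial in $\eta$. It therefore suffices to find one nondegenerate $\theta$ for the product copula.

Give every rater an invertible confusion matrix with positive entries. For each rater, use its $J$ class-conditional vote distributions as a basis $\mathbf b_1,\dots,\mathbf b_J$. Then $F_q=\mathbf b_q^{\otimes K}$. Together with its derivatives, it spans the basis tensors whose index differs from $(q,\dots,q)$ in at most one place. For $K\ge3$, these index sets are disjoint across classes, which gives (N1).

For (N2), a direction $u$ is a list of changes $u_j$ in the raters' vote distributions, each summing to zero. Suppose without loss of generality that $u_1\ne0$. It has a nonzero coefficient on some $\mathbf b_i$ with $i\ne q$. Choose $l\notin\{q,i\}$, and let $w$ change rater 2 by $\mathbf b_l-\mathbf b_q$. Then $D^2F_q(u,w)$ has a nonzero coefficient at the index $(i,l,q,\dots,q)$. This index differs from every constant index in at least two places, so $D^2F_q(u,w)\notin W_\theta$.

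With two raters, declare the label to be $y_1$. This gives a conditionally independent model with the same $p$ in which rater 1 is perfect. It differs from the true model, whose cut-points are interior. □
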